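# When Can Almost All Neighbors Be Ignored? A Sharp Threshold for Selective Attention in Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective attention lets a graph neural network (GNN) exclude neighbors from aggregation on the basis of what it has learned so far. We ask how far this exclusion can go. Consider the sparse two-class stochastic block model with mean degree $d$ and edge correlation $\theta$. Given the whole graph, one can beat random guessing from arbitrarily few labels when $d\theta^2>1$, the Kesten–Stigum threshold. We show that selective attention has a second sharp threshold, at $d\theta^4=1$. Above it, an arbitrarily small fraction of the edges suffices. Below it, every network must attend to a fixed positive fraction, whatever its depth, training or computing power. The lower bound follows from a Kesten–Stigum theorem for adaptively selected subgraphs. The same theorem shows that if every node takes part in at most $k$ attended edges, then $(k-1)\theta^2\ge1$ is necessary. A rule that ignores the features matches this bound for large $d$.

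## 1 Introduction

Graph attention networks [2] aggregate over all neighbors of a node. He, Zhou, Ong and Cong [1] argued that many of these neighbors are irrelevant. Their selective attention networks learn a scope for each node and suppress the neighbors outside it. They report gains in semi-supervised classification and recommend stronger exclusion on denser graphs. Their theory concerns expressive power, so it does not say how many neighbors can be excluded before learning becomes impossible.

In this paper, we study that question in the sparse stochastic block model. For random edge dropping the answer is classical: the retained graph is again a block model, and it needs mean degree at least $1/\theta^2$. Learned scopes are harder to analyze, for two reasons. They depend on the labels, so the attended graph is not a block model. A node also learns something when it looks for a neighbor of a given kind and finds none.

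The answer involves a new threshold. When 80% of the edges join nodes of the same class, the whole graph supports learning for $d>2.78$. Almost all edges can be ignored for $d>7.72$, but not for $d<7.71$. Our contributions are as follows:

- We prove a Kesten–Stigum bound for adaptively attended graphs (Theorem 1). It holds at fixed degree and for computationally unbounded algorithms.
- We show that an arbitrarily small fraction of the edges suffices if $d\theta^4>1$, and does not suffice if $d\theta^4<1$ (Theorem 2).
- We show that the critical number of attended edges per node is $1+1/\theta^2$ for large $d$, and that learning the scope from the features cannot lower it (Corollary 3).

## 2 Related work

**Attention and sparsification in GNNs.** Scopes have been chosen by dissimilarity [1], by top-$k$ scores [3, 4] and at random [5]. Song et al. [6] compare sparsifiers empirically. Block-model analyses of attention [7] and of depth [8] give the network access to every edge.

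**Thresholds in block models.** Mossel, Neeman and Sly [9] proved that the classes cannot be recovered when $d\theta^2\le1$. They reduce the problem to broadcasting on trees [11]. The converse is proved in [10], and revealed labels are treated in [12]. Information percolation [13] gives bounds on general observation graphs. These lower bounds use the fact that the observed pairs are chosen independently of the labels. Theorem 1 removes that assumption.

**Adaptive sampling.** The closest model is that of Yun and Proutiere [14], who sample node pairs adaptively. They find the order of the budget needed for vanishing error. Basu et al. [15] show that adaptive neighborhood queries help exact recovery. Both concern regimes with a diverging number of observed edges per node. Our positive result joins local explorations where they collide. This idea is familiar from sublinear testing [16]; see [17] for a recent testing problem with noisy edge labels.

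**Techniques.** Lemma 7 is a pointwise form of the contraction of symmetrized relative entropy used by Külske and Formentin [18]. Identifying a local Gibbs limit through its edge correlations follows the idea of Montanari, Mossel and Sly [19]. The square root of the ambient growth rate also plays a special role for unimodular trees in [20]. Lemma 9 is the standard second-moment argument for reconstruction [11].

## 3 Selective attention as graph exploration

In this section, we introduce the data model and the layers. We then describe a class of algorithms that contains all networks built from these layers.

### 3.1 Notations

There are $n$ nodes with independent uniform labels $x_v\in\{\pm1\}$. Given the labels, each pair $uv$ is an edge of $G$ independently with probability
$$p\,(1+\theta x_ux_v),\qquad p=d/n .$$
The parameters $d>1$ and $0<\theta<1$ are fixed as $n\to\infty$.

Each node independently receives an *input* $z_v$, drawn from a law that depends only on $x_v$. The input contains the features and, for a training node, the label. Put $\iota_v=\mathbb E[x_v\mid z_v]$ and $\kappa=\mathbb E\,\iota_v^2$. If the only inputs are randomly revealed labels, then $\kappa$ is the label rate.

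Paths are self-avoiding and directed. We write w.h.p. for "with probability tending to one". We use the standard local limit of $G$ [9]. It is the Poisson($d$) Galton–Watson tree with *broadcast labels*: the label of a child has conditional mean $\theta$ times that of its parent. Node averages of local statistics bounded by a power of the path counts converge in probability to their means on this tree. Its generation sizes satisfy $\|Z_r\|_q\le C_qd^r$ for every finite $q$.

### 3.2 Selective layers

A selective layer computes
$$h_v^{l+1}=U^l\big(h_v^l,\ \{\!\{h_w^l: w\in\mathcal S_v^l\}\!\}\big).$$
The scope $\mathcal S_v^l$ consists either of the neighbors whose score $s^l(h_v^l,h_w^l)$ exceeds a threshold, or of the $k$ neighbors of highest score. The functions $U^l$ and $s^l$ are arbitrary. The initial states depend on the inputs and on independent randomness.

The *attended graph* $H$ consists of all edges that lie in some scope, in any layer, head or training pass.

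### 3.3 Selectors and budgets

A *selector* knows the model, all inputs and a random seed. It queries distinct node pairs one at a time, in any adaptive way, and learns whether each is an edge. Its attended graph $H$ consists of the edges it finds, so non-edges are free. It finally outputs $\hat x\in\{\pm1\}^n$. Its *advantage* is $\mathbb E\,\frac1n\sum_v\hat x_vx_v$.

Every network of selective layers is a selector with the same attended graph. Indeed, suppose the states $h^l$ are known. For a threshold scope, query all pairs whose score exceeds the threshold. For a top-$k$ scope, query in decreasing order of score until $k$ neighbors are known. This finds exactly the scopes, and so determines $h^{l+1}$.

A *budget* is a restriction on $H$.

- It is *sufficient* if there is $c>0$ such that, for every input law with $\kappa>0$, selectors within the budget attain advantage at least $c-o(1)$.
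- It is *insufficient* if, whenever $\kappa=\kappa_n\to0$, all selectors within the budget have advantage $o(1)$.

By a diagonal argument, under an insufficient budget the best limiting advantage tends to zero with $\kappa$. The two properties therefore exclude each other.

## 4 Theoretical analysis

In this section, we first bound what any selector can learn in terms of the shape of its attended graph. We then derive two thresholds. Complete proofs are in the supplementary materials.

Let $D_r(v)$ be the number of paths of length $r$ from $v$ in $H$. A sequence of selectors has *growth* $(\gamma,\Delta)$, where $\gamma,\Delta\ge1$, if there are constants $C_0,C_1,\dots$ such that, for all fixed integers $r\ge0$ and $q\ge1$, w.h.p.
$$\frac1n\sum_vD_r(v)\le C_0\gamma^r,\qquad \Big(\frac1n\sum_vD_r(v)^q\Big)^{1/q}\le C_q\Delta^r. \tag{1}$$
Since $H\subseteq G$, the second bound always holds with $\Delta=d$.

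**Theorem 1.** *Suppose that $\gamma\theta^2<1$, $\Delta\theta^4<1$ and $\kappa_n\to0$. Then every sequence of selectors with growth $(\gamma,\Delta)$ has advantage $o(1)$.*

*Proof outline.* We split the queries into windows of length $\eta n^2$ and show that a selector that is uninformed at the start of a window is uninformed at its end. Revealing all labels far from a node gives beliefs $m$ that dominate the selector's own and satisfy the belief propagation equations. A pointwise inequality bounds $m^2$ by a weighted sum of excess edge correlations. Martingale identities, which hold for every selection rule, control products of these correlations. Together they give $\|m\|^2\le C\eta^{1/12}\|m\|^2$ in an $L^q$ norm with $q$ slightly below 4. Hence $m=0$ for small $\eta$. ∎

Theorem 1 shows that, when $d\theta^4<1$, no choice of neighbors can compensate for an attended graph that branches at a rate below $1/\theta^2$. The next theorem identifies $d\theta^4=1$ as a phase transition.

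**Theorem 2.** *Consider the budget $|E(H)|\le\rho n$.*

1. *If $d\theta^4>1$, it is sufficient for every $\rho>0$. The scopes can be chosen by threshold layers that ignore the inputs.*
2. *If $d\theta^4<1$, there is $\rho=\rho(d,\theta)>0$ for which it is insufficient.*

*Proof outline.* For the first part, attend to balls of radius $\ell$ around rare random hubs. Each hub is joined to a constant times $d^\ell$ others by paths of length $2\ell$. Each such path has squared correlation $\theta^{4\ell}$. For the second part, we show that every small subgraph of $G$ branches at rate at most $\sqrt d+\varepsilon$, and apply Theorem 1. ∎

The hub rule concentrates attention on a few nodes. If the attention of every node is limited, the threshold is different.

**Corollary 3.** *Consider the budget that $H$ has maximum degree at most $k$. It is insufficient, for every $d$, if $(k-1)\theta^2<1$. It is sufficient if $(k-1)\theta^2>1+k/d$, with queries that ignore the inputs.*

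**Remarks.** Random edge dropping needs at least $n/(2\theta^2)$ edges, however large $d$ is. Above $d\theta^4=1$, adaptive scopes therefore save an unbounded factor. The advantage obtained there shrinks with $\rho$, but it does not shrink with the label rate.

Our results concern exact exclusion. An edge with a small nonzero weight counts as attended. So does an edge read in preprocessing, for instance to compute degrees or the structural embedding of [1]. We do not treat the critical cases.

## 5 Conclusion

We have located the threshold beyond which selective attention can ignore almost all neighbors. It is $d\theta^4=1$, strictly above the threshold for learning from the whole graph. We have also shown that learned scopes of bounded size obey the same Kesten–Stigum bound as blind ones. The exact critical value of $\rho$ when $d\theta^4<1$, and the case of more than two classes, remain open.

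## References

[1] T. He, H. Zhou, Y.-S. Ong, G. Cong. Not all neighbors are worth attending to: Graph selective attention networks for semi-supervised learning. arXiv:2210.07715.

[2] P. Veličković et al. Graph attention networks. ICLR, 2018.

[3] H. Gao, S. Ji. Graph representation learning via hard and channel-wise attention networks. KDD, 2019.

[4] C. Zheng et al. Robust graph representation learning via neural sparsification. ICML, 2020.

[5] Y. Rong, W. Huang, T. Xu, J. Huang. DropEdge: Towards deep graph convolutional networks on node classification. ICLR, 2020.

[6] Y. Song, N. A. Shami, R. Duvignau, V. Kalavri. Not all neighbors matter: Understanding the impact of graph sparsification on GNN pipelines. arXiv:2603.06952.

[7] K. Fountoulakis, A. Levi, S. Yang, A. Baranwal, A. Jagannath. Graph attention retrospective. JMLR, 2023.

[8] A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676.

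[9] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Related Fields, 2015.

[10] L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC, 2014; E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. Combinatorica, 2018.

[11] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. Ann. Appl. Probab., 2000.

[12] V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. IEEE Trans. Inf. Theory, 2016.

[13] E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. Ann. Appl. Probab., 2020; Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. Math. Stat. Learn., vol. 2.

[14] S.-Y. Yun, A. Proutiere. Community detection via random and adaptive sampling. COLT, 2014.

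[15] S. Basu, M. Mukherjee, L. Oettershagen, S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[16] O. Goldreich, D. Ron. A sublinear bipartiteness tester for bounded degree graphs. Combinatorica, 1999.

[17] M. Wan, L. Xu. The $\kappa\rho^2=1$ threshold: Noise breaks the birthday scale. arXiv:2612.04105.

[18] C. Külske, M. Formentin. A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton–Watson trees. Electron. Commun. Probab., 2009.

[19] A. Montanari, E. Mossel, A. Sly. The weak limit of Ising models on locally tree-like graphs. Probab. Theory Related Fields, 2012.

[20] M. Abért, M. Frączyk, B. Hayes. Growth dichotomy for unimodular random rooted trees. arXiv preprint, 2023.

[21] D. Aldous, R. Lyons. Processes on unimodular random networks. Electron. J. Probab., 2007.

[22] M. Dyer, A. Frieze, B. Pittel. The average performance of the greedy matching algorithm. Ann. Appl. Probab., 1993.

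# Supplementary materials

## A Proof of Theorem 1

Replacing $\gamma$ by $\max(\gamma,\sqrt\Delta)$, we may assume $\gamma\ge\sqrt\Delta$. We still have $\gamma\theta^2<1$.

### A.1 Local beliefs

Fix a time $t=t_n$. Let $\mathcal F$ be generated by the inputs, the seed and the first $t$ answers (all answers, if the selector stops earlier). Let $H$ now denote the edges found so far, and $M$ the symmetric 0/1 matrix of pairs queried so far. This graph also satisfies (1).

Each query is a function of earlier observations, so its choice contributes no factor to the likelihood. Thus
$$\mathbb P(x\mid\mathcal F)\propto\prod_v(1+\iota_vx_v)\prod_{uv\in H}(1+\theta x_ux_v)\prod_{uv\in M\setminus H}\Big(1-\frac{p\theta}{1-p}x_ux_v\Big). \tag{2}$$
The non-edges act through the field
$$g_u=-p\theta\sum_vM_{uv}x_v,\qquad |g_u|\le d.$$

Let $B_R(u)$ be the ball of radius $R$ in $H$. Let $\mathcal G_u^R$ be generated by $\mathcal F$ and the labels outside this ball. Put
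$$m_u^R=\mathbb E[x_u\mid\mathcal G_u^R],\qquad Q(R)=\frac1n\sum_u\mathbb E(m_u^R)^2 .$$
The function $Q$ is nonincreasing with values in $[0,1]$. Let $L_n=\lceil\sqrt{\log\log n}\,\rceil$. By pigeonhole, there is $R$ with $L_n\le R=O(\log\log n)$ and
$$Q(R-L_n)-Q(R+L_n)\le1/L_n. \tag{3}$$
Fix this $R$ and write $m_u=m_u^R$. We call the selector *uninformed at time $t$* if $Q(R)\to0$.

We also need notation for Markov fields. For $m_u,m_v\in(-1,1)$, there are unique *messages* $a=b_{uv}$ and $b=b_{vu}$ in $(-1,1)$ such that the law
$$\frac{(1+ax_u)(1+bx_v)(1+\theta x_ux_v)}{4(1+\theta ab)}$$
has means $m_u,m_v$. They depend continuously on the means, since this is the mean parametrization of an exponential family. On a tree, let $\langle\cdot\rangle$ denote expectation in the Markov field with these edge marginals. Direct computation gives
$$m_u=\frac{a+\theta b}{1+\theta ab},\qquad \langle x_ux_v-\theta\rangle=\frac{(1-\theta^2)ab}{1+\theta ab}. \tag{4}$$

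For a function $\alpha$ of the labels along a path $P$, the number $\langle\alpha(P)\rangle$ is a continuous function of the values of $m$ on $P$. We set it to zero if one of these values is $\pm1$.

**Lemma 4.** *(a) For a uniformly random node $u$,*
$$\operatorname{atanh}m_u=g_u+\sum_{v\sim u}\operatorname{atanh}(\theta b_{vu})+o_P(1).$$

*(b) Fix a function $\alpha$ of the labels along paths of length $L$. Uniformly over $\mathcal F$-measurable weights $w_P\in[0,1]$ on the paths of $H$,*
$$\mathbb E\Big[\Big|\frac1n\sum_Pw_P\big(\alpha(P)-\langle\alpha(P)\rangle\big)\Big|\ \Big|\ \mathcal F\Big]=o_P(1).$$

*Proof.* Call $u$ typical if its ball of radius $2R+1$ in $G$ is a tree with at most $n^{1/10}$ nodes. All but $o_P(n)$ nodes are typical. Path counts of fixed length in $G$ have bounded moments, so any $o_P(n)$ nodes meet only $o_P(n)$ such paths.

Let $u$ be typical and condition on $\mathcal G_u^R$. Up to normalization and a factor $1+O(n^{-4/5})$, the last product in (2) equals $\exp\sum_{v\in B_R(u)}g_vx_v$, with the $g_v$ held fixed. The conditional law is therefore within $o(1)$ in total variation of an Ising model on the tree $B_R(u)$. Its field at an interior node is $g_v+\operatorname{atanh}\iota_v$.

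Let $\hat m$ be the means of this Ising model. The model is the Markov field of $\hat m$. It satisfies the identity in (a) exactly, with the extra term $\operatorname{atanh}\iota_u=o_P(1)$. On $B_L(u)$, the values $\operatorname{atanh}\hat m_v$ are tight.

For $v\in B_L(u)$ and large $n$, both $B_R(u)$ and $B_R(v)$ lie between $B_{R-L_n}(v)$ and $B_{R+L_n}(v)$. Orthogonality of martingale increments gives
$$\mathbb E\big[(\mathbb E[x_v\mid\mathcal G_u^R]-m_v)^2\mid\mathcal F\big]\le4\,\mathbb E\big[(m_v^{R-L_n})^2-(m_v^{R+L_n})^2\mid\mathcal F\big].$$
By (3), $\hat m-m=o_P(1)$ on $B_L(u)$ for a random $u$. Continuity now proves (a). It also shows that, in (b), we may replace $\langle\alpha(P)\rangle$ by $\mathbb E[\alpha(P)\mid\mathcal G_u^R]$, where $u$ is the first node of $P$.

Put $Y_P=\alpha(P)-\mathbb E[\alpha(P)\mid\mathcal G_u^R]$. Suppose that $P,P'$ start at typical nodes $u,u'$ at distance more than $2R+1$. Then $Y_{P'}$ depends on the labels in $B_R(u)$ only through the non-edge factors between the two balls. It is thus within $O(n^{-4/5})$ of a $\mathcal G_u^R$-measurable variable, so $\mathbb E[Y_PY_{P'}\mid\mathcal F]=O(n^{-4/5})$. There are $o_P(n^2)$ other pairs. The conditional second moment of $\frac1n\sum_Pw_PY_P$ is therefore $o_P(1)$, uniformly in $w$. ∎

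### A.2 The limit of one window

Let $0<\eta\le1/2$. Suppose that the selector is uninformed at time $t_0$, and put $t_1=t_0+\lfloor\eta n^2\rfloor$. Mark the graph $H$ at time $t_1$ with $(m,g)$.

The empirical distribution of its rooted neighborhoods is tight. Let $\nu$ be any subsequential limit in law. Almost surely, $\nu$ is a law on rooted marked trees that satisfies (1) and the mass transport principle [21]. This principle states that $\mathbf E\sum_vf(o,v)=\mathbf E\sum_vf(v,o)$ for invariant $f\ge0$. Here $o$ is the root, and $\mathbf E$ and $\|\cdot\|_q$ refer to $\nu$.

For a path function $\alpha$, put $\alpha^*=\sum_P|\langle\alpha(P)\rangle|$, summed over paths from the root.

**Lemma 5.** *Almost surely, $\nu$ has the following properties.*

*(P1) At every node, $|m_u|<1$ and $\operatorname{atanh}m_u=g_u+\sum_{v\sim u}\operatorname{atanh}(\theta b_{vu})$.*

*(P2) $\|g\|_6\le d(2\eta)^{1/6}\|m\|_2$.*

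*(P3) Let $\Psi(x_0,\dots,x_L)$ be a path function. For each $0\le s<L$, suppose there is a finite expansion*
$$(1+\theta x_sx_{s+1})\Psi=\sum_j\alpha_{sj}(x_s,\dots,x_0)\,\beta_{sj}(x_{s+1},\dots,x_L)$$
*in which every product has a factor whose mean vanishes when $m\equiv0$. Then*
$$\Big|\mathbf E\sum_{P\text{ from }o}\langle\Psi(P)\rangle\Big|\le d(2\eta)^{1/6}\sum_{s,j}\|\alpha_{sj}^*\|_{6/5}\,\|\beta_{sj}^*\|_{6/5}.$$

*Proof.* (P1) follows from Lemma 4(a). We prove (P2) and (P3) for empirical averages, with error $o_P(1)$. They then pass to the limit, because the functions involved are continuous where $|m|<1$ and bounded by powers of path counts.

Let $M'$ be the matrix of pairs queried in the window, and put $\delta_u=\frac1n\sum_vM'_{uv}$. Then $\frac1n\sum_u\delta_u\le2\eta$.

By Lemma 4(b) at time $t_0$, the queries before the window contribute $o_P(1)$ to $g_u$ on average. By the same lemma at time $t_1$, the others contribute $-p\theta\sum_vM'_{uv}m_v+o_P(1)$. The main term is at most $d\sqrt{\delta_u}\,\|m\|_2$ in absolute value. Since $\delta_u^3\le\delta_u$, this proves (P2).

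For (P3), let $\Sigma_t$ be the sum of $\Psi(P)$ over the paths present at time $t$. Given all labels and the past, a queried pair $yy'$ is an edge with probability $p(1+\theta x_yx_{y'})$. If it is, $\Sigma_t$ changes by at most $C\bar D(y)\bar D(y')$, where $\bar D$ counts the paths of length less than $L$ in $G$. The martingale part of $\Sigma_{t_1}$ therefore has variance at most $Cp\,\mathbb E(\sum_y\bar D(y)^2)^2=O(n)$. Hence
$$\frac{\Sigma_{t_1}}n=\frac d{n^2}\sum_{s,j}\sum_{P,P'}W(P,P')\,\alpha_{sj}(P)\,\beta_{sj}(P')+o_P(1).$$
Here $W(P,P')$ is the indicator that $P,P'$ are disjoint and that the pair of their first nodes was queried by time $t_1$, after all edges of both paths had been found.

Consider first the pairs queried by time $t_0$. Their weights are measurable at that time. Fix one path and apply Lemma 4(b), at time $t_0$, to the factor whose mean vanishes for $m\equiv0$. The selector is uninformed at that time, so these pairs contribute $o_P(1)$.

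For the other pairs, apply Lemma 4(b) at time $t_1$ to each factor in turn. This replaces both factors by their means $\langle\cdot\rangle$. By Hölder's inequality, the term with index $(s,j)$ is then at most
$$\frac d{n^2}\sum_{y,y'}M'_{yy'}\,\alpha_{sj}^*(y)\beta_{sj}^*(y')\le d(2\eta)^{1/6}\|\alpha_{sj}^*\|_{6/5}\|\beta_{sj}^*\|_{6/5}$$
in absolute value. Finally, $\Sigma_{t_1}/n=\frac1n\sum_P\langle\Psi(P)\rangle+o_P(1)$, again by Lemma 4(b). ∎

From now on we fix such a $\nu$. Constants $C$ depend only on $d,\theta,\gamma,\Delta$ and the constants in (1). They do not depend on $\eta$, $t_0$ or $\nu$.

### A.3 Summing over spheres

Write $|uv|$ for the distance between $u$ and $v$. Define
$$A_rf(u)=\sum_{|uv|=r}f(v),\qquad K_2=\sum_{r\ge0}\theta^{2r}A_r,\qquad K_3=\sum_{r\ge0}\theta^{3r}A_r .$$

**Lemma 6.** *Let $1<q'<q$. If $q$ is close enough to $2$, then $\sum_r\theta^{2r}\|A_r\|_{q\to q'}\le C$. If $q$ is close enough to $4$ or to $4/3$, then $\sum_r\theta^{3r}\|A_r\|_{q\to q'}\le C$. The constants may also depend on $q,q'$.*

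*Proof.* Fix $\varepsilon>0$ and $r$. Call $v$ good if $D_j(v)\le e^{\varepsilon r}\Delta^j$ for all $j\le r$. Write $A_r=A+A'$, where $A$ sums over the paths whose nodes are all good. By mass transport, $A$ is self-adjoint. Its norms on $L^1$ and $L^\infty$ are at most $e^{\varepsilon r}\Delta^r$.

To bound its $L^2$ norm, count the sequences of $k$ good paths that lead from $o$ to a node $w$ at distance $\ell$. The $i$-th path takes $r-j_i$ forced steps toward $w$, followed by $j_i$ steps away from $w$. There are at most $e^{\varepsilon r}\Delta^{j_i}$ choices for the latter, and $\sum_ij_i=(kr-\ell)/2$. Since $\sqrt\Delta\le\gamma$,
$$\mathbf E[A^k1]\le\sum_{\ell\le kr}C_0\gamma^\ell\big((r+1)e^{\varepsilon r}\big)^k\gamma^{kr-\ell}=C_0(kr+1)\big((r+1)e^{\varepsilon r}\gamma^r\big)^k .$$
For bounded $f$ we have $\mathbf E[fA^{2k}f]\le\|f\|_\infty^2\,\mathbf E[A^{2k}1]$. Let $k\to\infty$. The spectral theorem and the density of bounded functions give $\|A\|_{2\to2}\le(r+1)e^{\varepsilon r}\gamma^r$. By Riesz–Thorin interpolation,
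$$\|A\|_{q\to q}\le(r+1)\big(e^{\varepsilon}\gamma^{1-\tau}\Delta^\tau\big)^r,\qquad\tau=|1-2/q|. \tag{5}$$

Now put $D'=A'1$. By (1), $\nu(o\text{ is not good})\le(r+1)C_i^ie^{-\varepsilon ri}$ for every $i$. By mass transport,
$$\nu(D'>0)\le\mathbf E\big[|B_r(o)|;\ o\text{ is not good}\big].$$
Cauchy–Schwarz and (1) then show that each $\|D'\|_s$ decays faster than any exponential in $r$.

Choose $q'<a<q$, and denote conjugate exponents by a bar. For $f,f'\ge0$ and large $s$, Hölder's inequality and mass transport give
$$\mathbf E[f'A'f]\le\mathbf E[f^aD']^{1/a}\,\mathbf E[f'^{\,\bar a}D']^{1/\bar a}\le\|f\|_q\,\|f'\|_{\overline{q'}}\,\|D'\|_s .$$
So $\|A'\|_{q\to q'}\le C$, uniformly in $r$.

In (5), $\tau=0$ at $q=2$, and $\tau=1/2$ at $q=4$ and $q=4/3$. Since $\theta^2\gamma<1$ and $\theta^3\sqrt{\gamma\Delta}<1$, the lemma follows for small $\varepsilon$. ∎

### A.4 A pointwise contraction

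In a rooted tree, let $\bar w$ be the parent of $w$, and put $\psi_w=x_wx_{\bar w}-\theta$.

**Lemma 7.** *Consider a rooted tree with $\sum_w\theta^{2|ow|}<\infty$, a bounded field $g$, and means $m$ satisfying (P1). Then*
$$m_o^2\le\sum_w\theta^{2|ow|}g_wm_w+\sum_{w\ne o}\theta^{2|ow|-1}\langle\psi_w\rangle. \tag{6}$$

*Proof.* For an edge with $a=b_{uv}$ and $b=b_{vu}$, we claim that
$$m_v\operatorname{atanh}(\theta a)\le\theta^2m_u\operatorname{atanh}a+\theta\langle x_ux_v-\theta\rangle. \tag{7}$$
By (4), the right side minus the left side, multiplied by $1+\theta ab$, equals
$$\theta^2(a+\theta b)\operatorname{atanh}a-(b+\theta a)\operatorname{atanh}(\theta a)+\theta(1-\theta^2)ab .$$
Expanding in powers of $a$, this is
$$\sum_{j=3,5,7,\dots}(\theta^2-\theta^{j+1})\,a^{j+1}\Big(\frac1j+\frac{\theta ab}{j+2}\Big)\ge0 ,$$
which proves (7).

Put $F_{uv}=m_v\operatorname{atanh}(\theta b_{uv})$. By (4) and (P1),
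$$\operatorname{atanh}b_{uv}=g_u+\sum_{w\sim u,\,w\ne v}\operatorname{atanh}(\theta b_{wu}).$$
So (7) reads
$$F_{uv}\le\theta^2\Big(g_um_u+\sum_{w\sim u,\,w\ne v}F_{wu}\Big)+\theta\langle x_ux_v-\theta\rangle .$$
Start from $m_o^2\le m_o\operatorname{atanh}m_o=g_om_o+\sum_{v\sim o}F_{vo}$ and iterate $r$ times. The remainder is at most $\theta^{2r}D_{r+1}(o)\operatorname{atanh}\theta$, which tends to zero. ∎

### A.5 The beliefs vanish

**Lemma 8.** *There is $\eta_0>0$, independent of $t_0$ and $\nu$, such that $m=0$ holds $\nu$-almost surely whenever $\eta\le\eta_0$.*

*Proof.* Fix a small $\delta>0$ and put $N=\|m\|_{4-\delta}$. Define
$$\xi_u^2=\sum_{v\sim u}b_{uv}^2b_{vu}^2,\qquad \mu_u=|g_u|+\sum_{v\in B_1(u)}|m_v|,$$
$$V=K_2(\mu^2)+\mu K_3\mu,\qquad U=\mu K_2V+K_3(\mu V).$$
By (P2), Hölder's inequality and Lemma 6, $\mu$ has norm at most $CN$ in $L^{4-O(\delta)}$. Then $V$ and $K_2V$ have norm at most $CN^2$ in $L^{2-O(\delta)}$, and $U$ has norm at most $CN^3$ in $L^{4/3-O(\delta)}$. In particular, for small $\delta$,
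$$\|K_2\mu\|_{6/5}\le CN,\qquad \|V\|_{6/5}+\|K_2V\|_{6/5}\le CN^2,\qquad\|U\|_{6/5}\le CN^3. \tag{8}$$
Lemma 6 bounds sums of operator norms. So (8) remains true if we expand $K_2$ and $K_3$ into spheres and add up the norms of the individual terms.

*Step 1: reduction to $\xi$.* Lemma 7 applies almost surely, by (1). Together with (4), it gives $m^2\le K_2|gm|+CK_2\xi$. By Lemma 6 and (P2),
$$N^2\le C\|g\|_6\|m\|_3+C\|\xi\|_2\le C\eta^{1/6}N^2+C\|\xi\|_2. \tag{9}$$
We will show that $\|\xi\|_2^2\le C\eta^{1/6}N^4$.

*Step 2: cutting an edge.* Let $e=uv$, with $a=b_{uv}$ and $b=b_{vu}$. Define
$$\langle f\rangle^e=(1+\theta ab)\Big\langle\frac f{1+\theta x_ux_v}\Big\rangle .$$
Property (P1) says that on each finite subtree, $\langle\cdot\rangle$ is the Ising model with field $g$ and the incoming messages at the boundary. The measure $\langle\cdot\rangle^e$ removes the coupling on $e$. Under it, the two sides $T_u,T_v$ of $e$ are independent. Each side satisfies (P1) with the same $g$, and $x_u,x_v$ have means $a,b$.

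Root the two sides at $u$ and $v$. Lemma 7 gives $a^2\le\Gamma_u+\langle X_u\rangle^e$, where
$$\Gamma_u=\sum_{w\in T_u}\theta^{2|uw|}g_w\langle x_w\rangle^e,\qquad X_u=\sum_{w\in T_u\setminus\{u\}}\theta^{2|uw|-1}\psi_w .$$
The same holds for $b^2$. Multiplying the two inequalities,
$$\frac{a^2b^2}{1+\theta ab}\le\Big\langle\frac{X_uX_v}{1+\theta x_ux_v}\Big\rangle+\frac{\Gamma_u\Gamma_v+\Gamma_u\langle X_v\rangle^e+\Gamma_v\langle X_u\rangle^e}{1+\theta ab}. \tag{10}$$

We record some elementary bounds. By (4), $(1-\theta^2)a=(1+\theta ab)(m_u-\theta m_v)$. So both messages on any edge at a node $w$ are $O(\mu_w)$. With $c=b_{w\bar w}$, under either measure,
$$\langle x_w\mid x_{\bar w}\rangle=\frac{c+\theta x_{\bar w}}{1+\theta cx_{\bar w}},\qquad \langle\psi_w\mid x_{\bar w}\rangle=\frac{(1-\theta^2)\,c\,(x_{\bar w}-\theta c)}{1-\theta^2c^2}. \tag{11}$$
The first expression is affine in $x_{\bar w}\in\{\pm1\}$, with slope in $[0,\theta]$. Cutting $e$ changes the means of $x_u$ and $x_v$ by $O(\mu_v)$. Hence, for $w$ on either side of $e$,
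$$|\langle x_w\rangle^e|\le C\big(\mu_w+\theta^{|vw|}\mu_v\big),\qquad|\langle\psi_w\rangle^e|\le C\mu_w\big(\mu_w+\theta^{|vw|}\mu_v\big). \tag{12}$$
Since $|g_w|\le\mu_w$, it follows that
$$|\Gamma_v|+\sum_{w\in T_v\setminus\{v\}}\theta^{2|vw|}|\langle\psi_w\rangle^e|\le CV(v). \tag{13}$$

Now take $u=o$, sum (10) over $v\sim o$, and take expectations. The left side is at least $\|\xi\|_2^2/2$. All series converge absolutely, because $\sum_rr\,\theta^{2r}\,\mathbf ED_r<\infty$.

*Step 3: the terms containing $\Gamma$.* By symmetry and (13), these contribute at most $C\,\mathbf E\sum_{v\sim o}|\Gamma_o|V(v)$. Expand $\Gamma_o$ as a sum over $w$, and move the root to $w$ by mass transport. The edge $e$ is determined by $w$ and $v$. By (12), (P2) and (8), the contribution is at most
$$C\,\mathbf E\big[|g|\,U\big]\le C\|g\|_6\|U\|_{6/5}\le C\eta^{1/6}N^4 .$$

*Step 4: the main term.* Expand $X_uX_v$ and use mass transport. The main term becomes a sum of path statistics, one for each pair of distances from $e$ to the two ends of the path. A path of length $L$ has weight $\theta^{2L-4}$ and function
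$$\Psi=\frac{\psi\,\psi'}{1+\theta x_ux_v}.$$
Here $\psi,\psi'$ belong to the first and last edges, and $uv$ is an interior edge.

We apply (P3). Let $yy'$ be the edge at which the path is split. Up to reversing the path, $(1+\theta x_yx_{y'})\Psi$ has one of three forms:
$$\begin{aligned}
&\psi\cdot\psi' &&\text{if }yy'=uv,\\
&(1-\theta^2)\,x_y\cdot\frac{x_{y'}\psi'}{1+\theta x_ux_v} &&\text{if }yy'\text{ is the first edge},\\
&\psi\cdot\frac{\psi'}{1+\theta x_ux_v}+\theta\,\psi x_y\cdot\frac{x_{y'}\psi'}{1+\theta x_ux_v} &&\text{if }yy'\text{ lies between these two edges}.
\end{aligned}$$

Let $w$ be the first node of the path. By (4) and (11), $|\langle\psi\rangle|\le C\mu_w^2$ and $|\langle\psi x_y\rangle|\le C\mu_w$. The same formulas show that every left factor has mean zero when $m\equiv0$. For the right factors,
$$\Big\langle\frac{\psi'}{1+\theta x_ux_v}\Big\rangle=\frac{\langle\psi'\rangle^e}{1+\theta ab},\qquad\Big\langle\frac{x_{y'}\psi'}{1+\theta x_ux_v}\Big\rangle=\frac{\langle x_{y'}\rangle^e\langle\psi'\rangle^e}{1+\theta ab}.$$

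Up to a constant, the weight of a path is the product of the weights $\theta^{2\cdot\text{length}}$ of its two parts. Sum each starred factor, with this weight, over the length of its part and the position of $e$. By (12) and (13), we obtain the following bounds, up to constants.

| Factor | Weighted sum | Sum of $L^{6/5}$ norms, by (8) |
|---|---|---|
| $x_y$ or $\psi x_y$ | $K_2\mu$ | $N$ |
| $\psi$ or $\psi'$ | $V$ | $N^2$ |
| $\psi'/(1+\theta x_ux_v)$ | $K_2V$ | $N^2$ |
| $x_{y'}\psi'/(1+\theta x_ux_v)$ | $U$ | $N^3$ |

In every product above, the powers of $N$ add up to four. So (P3) bounds the main term by $C\eta^{1/6}N^4$.

Steps 3 and 4 give $\|\xi\|_2^2\le C\eta^{1/6}N^4$. By (9), $N^2\le C\eta^{1/12}N^2$. Since $N\le1$, we conclude that $N=0$ for small $\eta$. ∎

**Completion of the proof.** At time zero, $Q(R)=\kappa_n\to0$. Suppose that the selector is uninformed at the start of a window of length $\lfloor\eta_0n^2\rfloor$. By Lemma 8, $m=0$ in every subsequential limit at the end of the window, so the selector is uninformed there too.

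A bounded number of windows covers all $\binom n2$ possible queries. At the final time $\hat x$ is $\mathcal F$-measurable, so the advantage is
$$\frac1n\sum_v\mathbb E[\hat x_vm_v]\le\sqrt{Q(R)}\to0 .\qquad∎$$

## B Proof of Theorem 2

### B.1 The case $d\theta^4>1$

**Lemma 9.** *Consider a Galton–Watson tree with broadcast labels. Suppose that the offspring law at depth $r-1$ has mean $\lambda_r$ and second factorial moment at most $\lambda_r^2$. Put $\pi_r=\theta^{2r}\lambda_1\cdots\lambda_r$, and suppose that $S=\sum_{r\ge0}1/\pi_r<\infty$. For every input law with $\kappa>0$, the root label can be estimated with advantage at least $1/(2S)$ from the tree and its inputs up to some finite depth.*

*Proof.* Since $\mathbb E\,\iota_v=0$ and $\mathbb E[\iota_vx_v]=\kappa$, we have $\mathbb E[\iota_v\mid x_v]=\kappa x_v$. Put
$$Y=\frac{\theta^R}{\kappa\pi_R}\sum_{|ov|=R}\iota_v .$$
Then $\mathbb E[Yx_o]=1$. Grouping pairs of nodes by the depth $r$ of their last common ancestor gives
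$$\mathbb EY^2\le\frac1{\kappa\pi_R}+\sum_{r<R}\frac1{\pi_r}\le2S$$
for large $R$. The posterior mean $\bar m$ of $x_o$ therefore satisfies $\mathbb E|\bar m|\ge\mathbb E\bar m^2\ge1/\mathbb EY^2$. Output its sign. ∎

Choose $0<\sigma<1$ with $\sigma d/(d-1)<\rho$, and then $\ell$ with $\sigma(d\theta^4)^\ell>1$. Make each node a hub independently with probability $\sigma d^{-\ell}$.

Explore in $\ell$ rounds, attending to all edges with an endpoint within distance $\ell-1$ of a hub. These are threshold layers, in which the state of a node records whether it has been reached. The number of attended edges is at most
$$\Big(\sigma d^{-\ell}\sum_{j=1}^\ell d^j+o_P(1)\Big)n,$$
which is below $\rho n$ w.h.p. On the remaining event, the selector stops when the budget is spent.

Every path of length $2\ell$ between two hubs is attended. In the local limit at a hub, keep the paths that have a hub at every depth divisible by $2\ell$. They form an attended Galton–Watson tree with Poisson offspring. The means are $\lambda_r=\sigma d^{1-\ell}$ if $2\ell$ divides $r$, and $\lambda_r=d$ otherwise.

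We have $\pi_{r+2\ell}=\sigma(d\theta^4)^\ell\pi_r$, so $S<\infty$. Apply Lemma 9 at the hubs and guess at random elsewhere. The advantage is at least $\sigma d^{-\ell}/(2S)-o(1)$, and this constant does not depend on $\kappa$. ∎

### B.2 The case $d\theta^4<1$

**Lemma 10.** *For every $\gamma>\sqrt d$, there are $\rho>0$ and $C_0$ with the following property. For each fixed $r$, w.h.p. every subgraph $H\subseteq G$ with at most $\rho n$ edges has at most $C_0\gamma^rn$ paths of length $r$.*

*Proof.* Fix a large integer $J$. The expected number of sets of $s\le n/(ed)$ nodes that span more than $(1+1/J)s$ edges is at most $\big(e(ed)^2(s/n)^{1/J}\big)^s$. For small $\rho=\rho(J,d)$, the sum over $s\le2\rho n$ is $o(1)$. So w.h.p. every set $F$ of at most $\rho n$ edges satisfies $J|F|\le(J+1)|V(F)|$.

By Hall's theorem, we can assign $J$ copies of each edge of $H$ to its endpoints so that each node receives at most $J+1$ copies. This defines a bipartite multigraph between edges and nodes. By König's edge-coloring theorem, it splits into $J+1$ matchings.

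In each matching, orient every matched edge away from its node. We obtain $J+1$ partial orientations of $H$, each with out-degrees at most one. Each edge is unoriented in exactly one of them. So every path of length $r$ has at most $r/J$ unoriented edges in at least one of them.

Fix an orientation, and consider the paths with at most $r/J$ unoriented edges. Give each a word in the letters *up* (along the orientation), *down* (against it) and *free* (unoriented). A down step is never followed by an up step, since that would reverse it. The word therefore has at most $3r/J+2$ runs.

Reversing a path exchanges up and down. At the cost of a factor 2, we may thus assume that at most $r/2+r/J$ letters are down or free.

Fix such a word. An up step has at most one continuation. So the number of paths from $v$ with this word is at most a quantity $\Phi_v$ that depends only on $G$. It is obtained by summing over the next node at each down or free letter, and maximizing over the next node at each up letter.

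On the Galton–Watson tree, a run of $j$ sums multiplies the $L^q$ norm by at most $\|Z_j\|_q\le C_qd^j$. A run of $j$ maxima multiplies it by at most $d^{j/q}$. Thus
$$\mathbb E\Phi\le\|\Phi\|_q\le C_q^{\,3r/J+2}\,d^{\,r/2+r/J+r/q}.$$
By local convergence, $\frac1n\sum_v\Phi_v\le2\,\mathbb E\Phi$ w.h.p., for each of the finitely many words.

The number of words is at most $Ce^{\varepsilon_Jr}$, where $\varepsilon_J\to0$ as $J\to\infty$. Sum over the words and the $J+1$ orientations. Choosing first $q$ and then $J$ large proves the lemma. ∎

Since $d\theta^4<1$, we can choose $\sqrt d<\gamma<\theta^{-2}$. Take $\rho$ from Lemma 10. Every sequence of selectors within this budget has growth $(\gamma,d)$, and Theorem 1 applies. ∎

## C Proof of Corollary 3

If $H$ has maximum degree at most $k$, then (1) holds with $\gamma=\Delta=\max(k-1,1)$. When $(k-1)\theta^2<1$, Theorem 1 applies.

For the converse, we take the union of $k$ random greedy matchings [22]. Give every pair an independent uniform color in $\{1,\dots,k\}$ and an independent uniform time in $[0,1]$. Go through the pairs in order of time. Query a pair if neither endpoint already has an attended edge of its color. All degrees in $H$ are then at most $k$.

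The fate of an edge depends only on the paths of decreasing times that start from it. The expected number of such paths of length $j$ is $O(d^j/j!)$. The rule therefore converges locally to the same rule on the Galton–Watson tree.

On that tree, let $f(t)$ be the probability that the root has no attended edge of a given color by time $t$. Then
$$f(t)=\exp\Big(-\frac dk\int_0^tf(s)\,ds\Big),\qquad\text{so}\qquad f(1)=\frac k{k+d}.$$

Each matching depends only on the components of its own color. A node reached through one color has a fresh, independent component in each of the other $k-1$ colors. The attended tree therefore contains a Galton–Watson tree with offspring law $\mathrm{Bin}\big(k-1,\ d/(d+k)\big)$ and broadcast labels. If $(k-1)\theta^2>1+k/d$, then $\pi_r$ grows geometrically, and Lemma 9 completes the proof. ∎
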